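\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\mc}{mc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{asmp}{Assumption}[section]

\title{Two Adapters Make LoRA Hard: A Complexity Perspective on Low-Rank Adaptation in Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A growing body of theory seeks to explain why the non-convex objective of Low-Rank Adaptation (LoRA) can be minimized efficiently. Its basic model with more than one adapter is two-layer matrix factorization (MF), for which convergence rates are known when the task is aligned with the pre-trained weights. We prove that this model is intractable in general, although full fine-tuning, or training either adapter alone, reduces to a singular value decomposition. Without regularization, the LoRA loss is NP-hard to approximate within an absolute constant factor. This holds for any prescribed pre-trained weights that satisfy an explicit rank condition, and the same class of tasks has a closed-form solution beyond the rank threshold. With weight decay, the objective is NP-hard to approximate even within exponential factors, for invertible weights and for targets that LoRA can fit exactly. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient initialization makes gradient flow near-optimal in polynomial time on all tasks. For the unregularized tasks we also give a spectral initialization that is within a factor two of optimal, and that matches the optimum when the rank is raised by one half.
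\end{abstract}

\section{INTRODUCTION}

LoRA~\citep{hu2022} fine-tunes a network by freezing each weight matrix $W_i$ and training a low-rank correction $B_iA_i$. In practice many layers are adapted together. This has a clear benefit for expressiveness: in a linear network the ranks of the adapters add up~\citep{zeng2024}. It also forces the optimizer to decide which layer should learn which part of the task.

\citet{xu2025} introduced the smallest model in which this decision arises, a pre-trained factorization $W_2W_1$ with an adapter on each factor. They asked why LoRA can be trained efficiently despite its non-convexity, and how the answer depends on the pre-trained model. They proved convergence rates for gradient flow (GF) when the update has the same singular vectors as the pre-trained model and fits inside one adapter. One might expect these restrictions to be technical, because the squared loss of a two-layer linear network is a classical example of harmless non-convexity~\citep{baldi1989}. We show that they cannot simply be removed, for GF or for any other algorithm.

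\myparagraph{Contributions} We study the computational complexity of LoRA in this model.
\begin{enumerate}
\item We prove that the unregularized loss is NP-hard to approximate within a factor $1+\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant (Theorem~\ref{thm:main}). The pre-trained weights can be prescribed in advance, subject only to their ranks. For tasks in the range of $W_2$, one integer $q$ governs the complexity: the problem has a closed form if $q\le0$, and is hard once $q$ is polynomially large. Lower bounds follow for GF and for rank-one adapters in deep networks.
\item We prove that with weight decay the objective is NP-hard to approximate within $2^{n^a}$ for every constant $a$, where $n$ is the width (Theorem~\ref{thm:wd}). Here $W_1=W_2$ is diagonal and invertible, and the target can be fitted exactly. For the problem of finding an exact fit of least norm, the best factor achievable in polynomial time is $\kappa^{\Theta(1)}$ unless $\mathrm{P}=\mathrm{NP}$, where $\kappa$ is the condition number of the pre-trained weights.
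\item We give a spectral initialization that needs no alignment of singular vectors (Theorem~\ref{thm:spectral}). On the tasks in the first item it has approximation factor two. At rank $\lceil 3r/2\rceil$ it matches the best adapters of rank $r$, which is NP-hard at rank $(1+\varepsilon_1)r$ for a small constant $\varepsilon_1>0$.
\end{enumerate}

\subsection{Related Work}

\myparagraph{Theory of LoRA} \citet{zeng2024} construct optimal adapters for square linear networks under a non-singularity assumption. Our first theorem shows that no such efficient construction exists for rectangular weights, unless $\mathrm{P}=\mathrm{NP}$. The landscape results of \citet{jang2024}, \citet{kim2025}, \citet{nguyen2026} and \citet{zhang2026} apply when the adapter rank exceeds a problem-dependent threshold. \citet{rushka2026} analyze GF for a single adapter, and \citet{hu2025} give conditional lower bounds on the cost of computing a LoRA gradient in a transformer. We know of no earlier hardness result for the model of \citet{xu2025}.

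\myparagraph{Hardness of Low-Rank Problems} Low-rank approximation becomes NP-hard with entrywise weights~\citep{gillis2011} or prescribed supports~\citep{le2023}. So do rank minimization over affine families~\citep{buss1999} and over diagonal shifts in the semidefinite cone~\citep{tuncel2023}, and general quadratic optimization over Grassmannians~\citep{lai2024,tang2026}. These problems come with a mask, an affine constraint or an arbitrary quadratic form, in which a combinatorial instance can be written. Our loss is the plain Frobenius distance, and the adapters are unconstrained. The closest classical problem, low-rank approximation with some columns held fixed, has a closed form~\citep{golub1987}.

\myparagraph{Origins of the Techniques} Our first reduction uses second-order perturbation theory in the spirit of the gadgets of \citet{kempe2006}. It also uses the conjugation action of an expanding group, as in the quantum expanders of \citet{harrow2008}. The second reduction encodes linear maps by the relative position of subspaces, an idea from the classification of subspace systems~\citep{gelfand1972}. Our initialization combines sequential truncation, familiar from tensor approximation~\citep{oseledets2011}, with the layer-by-layer construction of \citet{zeng2024}.

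\subsection{Notation}
The symbols $\|M\|$, $\|M\|_F$ and $\|M\|_*$ denote the spectral, Frobenius and nuclear norms, and $M^+$ is the pseudoinverse. We write $M_{(j)}$ for a rank-$j$ truncated singular value decomposition (SVD), and $\tail_j(M)=\|M-M_{(j)}\|_F^2$. Horizontal concatenation is $[D\,|\,K]$, and $[P,H]=PH-HP$. All projectors are orthogonal. The all-ones vector is $\one$.

\section{PRELIMINARIES}

Let $W_2\in\R^{m\times h}$ and $W_1\in\R^{h\times n}$ be the pre-trained weights, let $Y_{\rm ft}$ be the fine-tuning target, and put $\Delta Y=Y_{\rm ft}-W_2W_1$. For a LoRA rank $r\ge1$, the problem of \citet{xu2025} is to minimize
\begin{equation}\label{eq:lora}
L=\tfrac12\bigl\|Y_{\rm ft}-(W_2+B_2A_2)(W_1+B_1A_1)\bigr\|_F^2 ,
\end{equation}
where each $B_i$ has $r$ columns and each $A_i$ has $r$ rows. With $X_i=B_iA_i$ we have $L=\frac12\|\Delta Y-F\|_F^2$, where the \emph{update} is
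\[
F=(W_2+X_2)X_1+X_2W_1 .
\]

\myparagraph{Weight Decay} For $\lambda>0$ we also consider the usual regularized objective
\begin{equation}\label{eq:wd}
L_\lambda=L+\tfrac\lambda2\sum_{i=1}^2\bigl(\|A_i\|_F^2+\|B_i\|_F^2\bigr).
\end{equation}
For fixed $X_1,X_2$, the least value of the penalty is $\lambda(\|X_1\|_*+\|X_2\|_*)$ \citep[Lemma 5.1]{recht2010}. We call $\|X_1\|_*+\|X_2\|_*$ the \emph{norm} of the adapters. We write $L^*$ and $L_\lambda^*$ for the infima of Problems~\ref{eq:lora} and~\ref{eq:wd}.

\myparagraph{Training Algorithms} GF is the equation $\dot A_i=-\partial L/\partial A_i$, $\dot B_i=-\partial L/\partial B_i$, and $L(t)$ is its loss at time $t$. Hardness statements refer to rational inputs in the Turing model.

\medskip
For Problem~\ref{eq:lora} we focus on the following class of tasks.
\begin{asmp}\label{asmp:range}
$\col(\Delta Y)\subseteq\col(W_2)$.
\end{asmp}
Every task satisfies Assumption~\ref{asmp:range} if $W_2$ has full row rank. Imposing it makes our lower bounds stronger. Let $V$ and $V_0$ be orthonormal bases of $\row(W_1)$ and $\ker(W_1)$. We split the task into
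\begin{equation}\label{eq:DK}
D=\Delta Y\,V,\qquad K=\Delta Y\,V_0 .
\end{equation}
Both adapters can contribute rank to the fit of $D$. Only the first can contribute rank to the fit of $K$.

\subsection{Challenges in Proving Hardness}

\myparagraph{No Preferred Coordinates} Both objectives are invariant under orthogonal changes of basis in each layer. No entry of an adapter is available to serve as a Boolean variable. Any discrete structure must come from the relative position of three matrices.

\myparagraph{A Constant Gap from Bounded Matrices} One could label $N$ variables by $N$ distinct singular values. In a well-conditioned matrix these values crowd together, and mixing neighboring variables costs very little. A constant gap therefore requires a rigidity estimate that does not depend on the dimension.

\section{HARDNESS WITHOUT REGULARIZATION}

\subsection{Main Theorem}

Define the \emph{slack} of $(W_1,W_2,r)$ by
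\[
q=\min\bigl\{\,r,\ \ \dim\ker W_1-r,\ \ \rank W_1-r,\ \ \rank W_2-2r\,\bigr\}.
\]
A \emph{family with growing slack} is a sequence of triples $(W_1,W_2,r)$ whose $j$th member has slack at least $j$ and can be computed in time polynomial in $j$.

\begin{thm}\label{thm:main}
There is an absolute constant $\varepsilon_0\in(0,1)$ for which the following statements hold under Assumption~\ref{asmp:range}.
\begin{enumerate}
\item Closed Form: Suppose $q\le0$. Then $2L^*=\tail_{2r}(\Delta Y)$ if $\dim\ker W_1\le r$, and $2L^*=\tail_r(K)$ otherwise.
\item Hardness: Fix any family with growing slack. Given a member of the family, a task $\Delta Y$ and a number $\tau>0$, it is NP-hard to distinguish
\[
L^*\le\tau\qquad\text{from}\qquad L^*\ge(1+\varepsilon_0)\tau .
\]
This remains true when $\|\Delta Y\|$ is below any fixed positive bound and the nonzero singular values of $\Delta Y$ lie within a factor $15$ of each other.
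\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:main}. Transposition gives the same theorem with the two layers exchanged.

\myparagraph{Interpretation of the Slack} In low-rank MF, where both weights have rank $h$, we have $q=r$ whenever $h\ge3r$ and $n\ge h+2r$. The hard regime therefore includes the usual one, in which $r$ is much smaller than the dimensions. No conditioning or balancedness assumption on the weights can help, because the family is arbitrary. The threshold is also sharp. Suppose both weights have rank at least $3r$ and all dimensions are polynomial in $r$. The problem then has a closed form if $\dim\ker W_1\le r$, and it is hard if $\dim\ker W_1\ge r+r^\delta$, for any fixed $\delta>0$.

\medskip
We state three consequences for the weights
\begin{equation}\label{eq:std}
W_1=[\,I_{3r}\,|\,0\,]\in\R^{3r\times5r},\qquad W_2=I_{3r},
\end{equation}
which have slack $r$. Their proofs are in Appendix~\ref{app:cor}. An initialization is \emph{efficient} if it has norm polynomial in $r$ and is produced from the instance by a randomized polynomial-time algorithm. This covers the standard random initialization and spectral initializations, computed to polynomially many bits.

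\begin{cor}[Gradient flow]\label{cor:gf}
Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix an efficient initialization and a polynomial $t_*(r)$. For infinitely many $r$ there is a task for~\eqref{eq:std}, with nonzero singular values in $[1/15,1]$, on which GF has $L(t_*(r))>(1+\varepsilon_0/2)L^*$ with probability at least $1-1/r$.
\end{cor}

\begin{cor}[Extra rank]\label{cor:extra}
For an absolute constant $\varepsilon_1>0$, it is NP-hard to find adapters of rank at most $(1+\varepsilon_1)r$ for~\eqref{eq:std} whose loss is within a factor $1+\varepsilon_0/3$ of the rank-$r$ optimum.
\end{cor}

\begin{cor}[Rank one]\label{cor:deep}
Consider the linear network of depth $2r$ whose $r$th layer is $[\,I_{3r}\,|\,0\,]\in\R^{3r\times5r}$ and whose other layers are identities. With a rank-one adapter on every layer, the optimal squared loss is NP-hard to approximate within any factor below $1+\varepsilon_0$.
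\end{cor}

\subsection{Proof Strategy}

\myparagraph{Two Nested Rank Constraints} For matrices $D,K$ with the same number of rows, let
\[
\opt_{r_1,r_2}(D,K)=\min\Bigl\{\|D-\hat D\|_F^2+\|K-\hat K\|_F^2:\ \rank\hat K\le r_1,\ \ \rank[\hat D\,|\,\hat K]\le r_1+r_2\Bigr\}.
\]
\begin{claim}\label{cl:nested}
Under Assumption~\ref{asmp:range}, $2L^*=\opt_{r,r}(D,K)$ for the matrices in~\eqref{eq:DK}.
\end{claim}
This identity is exact and accounts for the product $X_2X_1$. Either rank constraint alone is handled by the Eckart--Young theorem. We show that the two together encode Max-Cut.

\myparagraph{Max-Cut from Five Commutators} Let $\mathcal G$ be a simple graph on $N$ vertices, with degrees at most three and maximum cut $\mc(\mathcal G)$. Suppose that some maximum cut has sides of equal size. Choose a prime $p\in[N,2N]$, and set $s=p+1$ and $d=Ns$.

\begin{claim}\label{cl:comm}
One can construct in polynomial time symmetric $d\times d$ matrices $H_1,\dots,H_5$, of norm at most $3$, with the following property. For every $\gamma>0$ there are integers $\beta,N_0\ge1$ such that, if $N\ge N_0$, the function
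\[
\Psi(P)=\beta\sum_{a=1}^4\|[P,H_a]\|_F^2-\|[P,H_5]\|_F^2
\]
on projectors of rank $d/2$ satisfies $-2s\mc(\mathcal G)-\gamma d\le\min\Psi\le-2s\mc(\mathcal G)$.
\end{claim}
Each vertex is represented by an $s$-dimensional subspace. The first four terms force $P$ to be nearly scalar on each of these subspaces, and the fifth counts the cut edges. Expansion allows $\beta$ to be independent of $N$.

\myparagraph{Commutators from One Spectral Tail} The second adapter removes a subspace from the domain of $D$ and leaves $DP$. The first then removes the top singular directions of $[DP\,|\,K]$. We design the task so that the second-order response of the first adapter to $P$ is $\Psi(P)$.

\begin{claim}\label{cl:sim}
Let $K=\diag(1,2,\dots,12)\otimes I_d$. There is $\theta_0=\theta_0(\beta)>0$ such that, for $0<\theta\le\theta_0$, an explicit $D\in\R^{12d\times d}$ with $\|D\|^2\le3$ satisfies
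\[
\tail_{6d}([DP\,|\,K])=(91+48\theta)d+\theta^2\Psi(P)+O(\theta^3d)
\]
for every projector $P$ of rank $d/2$. The implied constant depends only on $\beta$.
\end{claim}
The error is uniform in $P$ and proportional to $d$, so a constant $\theta$ preserves the gap. A padding argument then places the instance inside any pre-trained model with $q\ge6d$.

\section{HARDNESS UNDER WEIGHT DECAY}

\subsection{Main Theorem}

When $W_1$ and $W_2$ are invertible, Problem~\ref{eq:lora} has a closed form. Adding weight decay changes this completely.

\begin{thm}\label{thm:wd}
Fix a rational $\lambda>0$ and an integer $a\ge1$. Let $\Gamma(n)\in[n,2^{n^a}]$ be an integer-valued function computable in time polynomial in $n$. Given an instance and $\tau>0$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item some rank-$r$ adapters have $L=0$ and $L_\lambda\le\tau$;
\item all rank-$r$ adapters have $L_\lambda>\Gamma(n)\,\tau$.
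\end{enumerate}
This holds for instances in which $r=n/2$ and $W_1=W_2=W$ is a positive diagonal $n\times n$ matrix. Moreover, $\|\Delta Y\|_*\le\sigma_{\min}(W)^2/2$, and the condition number $\kappa$ of $W$ satisfies $\Gamma(n)\ge\kappa^{c}$ for an absolute constant $c>0$.
\end{thm}
The proof is in Appendix~\ref{app:wd}, where we also note that $n$ can be made polynomially larger than $r$.

\myparagraph{Interpretation} Every instance in the theorem has an exact fit that is easy to compute (Theorem~\ref{thm:spectral}). The hard part is to find a small one. Small adapters may solve the task, and yet no efficient algorithm can always find an exact fit whose norm is within an exponential factor of theirs. In particular, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time training method has an implicit bias toward approximately minimum-norm adapters on all tasks. Theorem~\ref{thm:spectral} achieves the factor $4\kappa$ on these instances, so the dependence on $\kappa$ is optimal up to the exponent. A constant gap remains when $\kappa$ is bounded.

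\begin{cor}\label{cor:cond}
There are absolute constants $\lambda,\nu,\varepsilon_2>0$ such that $L_\lambda^*$ is NP-hard to approximate within $1+\varepsilon_2$ for $W_1=\diag(I_{3r},\nu I_{2r})$ and $W_2=I_{5r}$.
\end{cor}

\subsection{Proof Strategy}

Take $W=g\Sigma^2$ and $\Delta Y=g\Sigma M\Sigma$. Here $g$ is large, $\Sigma$ has eight scalar diagonal blocks $1,\epsilon,\dots,\epsilon^7$, and $M$ is strictly block upper triangular. A good fit satisfies
\[
M\approx\Sigma X_1\Sigma^{-1}+\Sigma^{-1}X_2\Sigma .
\]
If the adapters are bounded, the first term is nearly block upper triangular and the second is nearly block lower triangular. The adapters can therefore trade only their diagonal blocks, and $\Sigma X_1\Sigma^{-1}\approx M+T$ for a block diagonal $T$. The rank constraint on $X_1$ becomes a completion problem.

We reduce from positive one-in-three satisfiability, which is NP-complete~\citep{schaefer1978}. By repeating clauses or adding unused variables, we may take an instance to be a matrix $C\in\{0,1\}^{N\times N}$ with three ones per row. It is \emph{satisfiable} if $C\xi=\one$ for some $\xi\in\{\pm1\}^N$.

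\begin{claim}\label{cl:completion}
From $C$ one can construct in polynomial time a strictly block upper triangular matrix $M$ of order $16N$, with eight diagonal blocks and entries bounded by $N$. For an absolute integer constant $c_1\ge1$, it has the following properties.
\begin{enumerate}
\item If $C$ is satisfiable, some block diagonal $T$ with entries bounded by $N$ has $\rank T\le8N$ and $\rank(M+T)\le8N$.
\item Let $\rho\ge N$. Suppose that a block diagonal $T$ with $\|T\|\le\rho$ and a matrix $Z$ of rank at most $8N$ satisfy $\|Z-M-T\|\le\rho^{-c_1}$. Then $C$ is satisfiable.
\end{enumerate}
\end{claim}
The number of blocks is constant, which keeps $\kappa$ polynomial in the gap.

\section{GUARANTEES UNDER SPECTRAL INITIALIZATION}

\myparagraph{Spectral Initialization} We compare with the best adapters of rank $r$ and allow ourselves rank $r'\ge r$. We first truncate the part of the task that lies in the kernel of $W_1$, and then truncate the whole:
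\[
\hat F=[D\,|\,K_{(r)}]_{(2r')}\,[V\,|\,V_0]^\top .
\]
Lemma~\ref{lem:realize} turns $\hat F$ into adapters of rank $r'$.

\begin{thm}\label{thm:spectral}
Under Assumption~\ref{asmp:range}, for every $\delta>0$ these adapters can be chosen so that GF started from them satisfies the following bounds for all $t\ge0$.
\begin{enumerate}
\item If $r'=r$, then $L(t)\le2L^*+\delta$.
\item If $r'\ge3r/2$, then $L(t)\le L^*+\delta$.
\end{enumerate}
Here $L^*$ is the rank-$r$ optimum, and one can take $\delta=0$ if $\|\Delta Y\|\|W_1^+\|\|W_2^+\|<1$.

Suppose in addition that $W_1,W_2$ are square with singular values in $[\sigma,\kappa\sigma]$, where $\sigma>0$, and that $\rank\Delta Y\le2r$ and $\|\Delta Y\|_*\le\sigma^2/2$. Then an SVD of $\Delta Y$ gives an exact rank-$r$ fit whose norm is at most $4\kappa$ times the least possible.
\end{thm}
The proof is in Appendix~\ref{app:spectral}.

\myparagraph{Comparison with the Lower Bounds} The initialization of \citet{xu2025} leads to the optimum on aligned tasks of rank at most $r$. Ours applies to every task in the range of $W_2$ and gives up a constant factor, either in the loss or in the rank. By Theorem~\ref{thm:main} and Corollary~\ref{cor:extra}, some constant factor must be given up unless $\mathrm{P}=\mathrm{NP}$.

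\section{CONCLUSION}
Dividing a task between two adapters is computationally hard, even in a linear network with the Frobenius loss. Without regularization, the ranks of the pre-trained weights determine when the hardness appears. With weight decay, their condition number controls how severe it can be. These are worst-case results, and they require the total adapter rank to grow. They show that a general efficiency theorem for LoRA needs either spare rank or an assumption on the task. Our constants $\varepsilon_0$ and $\varepsilon_1$ are small. It remains open to find the best approximation factor in $[1+\varepsilon_0,2]$ and the least sufficient increase of rank in $[1+\varepsilon_1,3/2]$.

\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Preliminary Lemmas}

The first two lemmas are quoted results.

\begin{lem}[\citealp{berman1999,alimonti2000}]\label{lem:maxcut}
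There is a rational $\gamma\in(0,1)$ for which the following problem is NP-hard. Given a simple graph $\mathcal G$ on $N$ vertices with degrees at most three, and an integer $0\le k\le3N/2$, distinguish $\mc(\mathcal G)\ge k$ from $\mc(\mathcal G)\le k-\gamma N$.
\end{lem}

\begin{lem}[Selberg; see {\citealp[\S4.4]{lubotzky1994}}]\label{lem:selberg}
The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with generators
$g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$
form an expander family. That is, for an absolute $c_0>0$, every prime $p$, every orthogonal representation $\varphi$ of this group and every vector $v$,
\[
\|\varphi(g_1)v-v\|^2+\|\varphi(g_2)v-v\|^2\ge c_0\|v-\bar v\|^2,
\]
where $\bar v$ is the average of $v$ over the group.
\end{lem}

\begin{lem}\label{lem:forms}
Let $D$ have $n_1$ columns.
\begin{enumerate}
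\item A matrix $[\hat D\,|\,\hat K]$ is feasible for $\opt_{r_1,r_2}$ if and only if it equals $F_1+[F_2\,|\,0]$ with $\rank F_i\le r_i$. The two summands can be obtained from $[\hat D\,|\,\hat K]$ by left multiplication with projectors.
\item We have
\begin{align}
\opt_{r_1,r_2}(D,K)&=\min_P\ \tail_{r_1}([DP\,|\,K])\label{eq:F1}\\
&=\min_Q\ \bigl\{\|K(I-Q)\|_F^2+\tail_{r_1+r_2}([D\,|\,KQ])\bigr\}.\label{eq:F2}
\end{align}
Here $P$ ranges over projectors with kernel of dimension $\min(r_2,n_1)$, and $Q$ over projectors of rank at most $r_1$. For each $Q$, the value in~\eqref{eq:F2} is the error of the feasible matrix $[D\,|\,KQ]_{(r_1+r_2)}$.
\item If $\omega\ge\|[D\,|\,K]\|$, then for all integers $j_1,j_2\ge0$,
\[
\opt_{r_1+j_1,\,r_2+j_2}\left(
\begin{pmatrix}D&0\\0&0\\0&\omega I_{j_2}\end{pmatrix},
\begin{pmatrix}K&0\\0&\omega I_{j_1}\\0&0\end{pmatrix}\right)=\opt_{r_1,r_2}(D,K).
\]
\end{enumerate}
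\end{lem}
\begin{proof}
(1) Every such sum is feasible. Conversely, choose a subspace between $\col\hat K$ and $\col[\hat D\,|\,\hat K]$ of dimension $\min(r_1,\rank[\hat D\,|\,\hat K])$. Project the columns onto it and onto its orthogonal complement.

(2) Given a feasible sum, choose $P$ with $F_2P=0$ and multiply the residual on the right by $\diag(P,I)$. This shows that the error is at least $\tail_{r_1}([DP\,|\,K])$. That value is attained by $F_2=D(I-P)$ and $F_1=[DP\,|\,K]_{(r_1)}$, which proves~\eqref{eq:F1}.

Whenever $\hat K=\hat KQ$, the error equals
\[
\|K(I-Q)\|_F^2+\|[D\,|\,KQ]-[\hat D\,|\,\hat K]\|_F^2 .
\]
Taking $Q$ to project onto $\row\hat K$ gives one inequality in~\eqref{eq:F2}. For the other, the truncation of $[D\,|\,KQ]$ has the form $\Pi[D\,|\,KQ]$ for a projector $\Pi$. It is therefore feasible and satisfies $\hat K=\hat KQ$.

(3) First add the block $\omega I_{j_1}$. For every $P$ in~\eqref{eq:F1}, this adds $j_1$ singular values that are at least as large as all the others. Raising $r_1$ by $j_1$ thus leaves the tail unchanged. Then add $\omega I_{j_2}$ and apply the same argument to~\eqref{eq:F2}.
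\end{proof}

\begin{lem}\label{lem:realize}
Suppose $\col\hat F\subseteq\col W_2$, $\rank\hat F\le2r$ and $\rank(\hat FV_0)\le r$. Then $\hat F$ is a limit of updates of rank-$r$ adapters. If $\|\hat F\|\|W_1^+\|\|W_2^+\|<1$, it is itself such an update.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:forms}(1), we can write $\hat F=F_1+F_2$ with $F_2V_0=0$, $\rank F_i\le r$, $\col F_i\subseteq\col\hat F$ and $\|F_i\|\le\|\hat F\|$. For $\zeta\in\R$ set
\begin{equation}\label{eq:adapters}
X_2=\zeta F_2W_1^+,\qquad X_1=(W_2+X_2)^+F_1 .
\end{equation}
Then $X_2W_1=\zeta F_2$ and $\col(W_2+X_2)\subseteq\col W_2$. The two spaces are equal for all but finitely many $\zeta$, because a minor that is nonzero at $\zeta=0$ is a nonzero polynomial in $\zeta$. When they are equal, the update is $F_1+\zeta F_2$. Let $\zeta\to1$. Under the norm condition, $\|X_2\|\|W_2^+\|<1$ at $\zeta=1$, so the rank does not drop there.
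\end{proof}

The last lemma is the standard resolvent expansion, with attention to its dependence on the dimension.

\begin{lem}\label{lem:pert}
Let $K=\diag(1,\dots,12)\otimes I_d$, and let $\mu_1\le\dots\le\mu_{12d}$ be the diagonal entries of $K^2$. If $E$ is symmetric and $\|E\|\le3$, the $6d$ smallest eigenvalues of $K^2+E$ sum to
\[
91d+\sum_{i\le6d}E_{ii}-\sum_{i\le6d<j}\frac{E_{ij}^2}{\mu_j-\mu_i}+O(d\|E\|^3),
\]
with an absolute implied constant.
\end{lem}
\begin{proof}
By Weyl's inequality, exactly these eigenvalues lie inside the circle $|z|=42$. On that circle, $\mathcal R=(z-K^2)^{-1}$ has norm at most $1/6$. The required sum is therefore
\[
\frac1{2\pi\mathrm i}\oint z\tr(z-K^2-E)^{-1}dz=\sum_{l\ge0}\frac1{2\pi\mathrm i}\oint z\tr\bigl(\mathcal R(E\mathcal R)^l\bigr)dz .
\]
The term $l=0$ is $(1+4+\dots+36)d=91d$. For $l\ge1$ we have $\frac d{dz}\tr(E\mathcal R)^l=-l\tr(\mathcal R(E\mathcal R)^l)$. Integration by parts turns the $l$th term into $\frac1{2\pi\mathrm il}\oint\tr(E\mathcal R)^l\,dz$. Taking residues for $l=1,2$ gives the two displayed sums. For $l\ge3$ the term has modulus at most $42\cdot12d\,(\|E\|/6)^l$, and these bounds sum to $O(d\|E\|^3)$.
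\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Claim~\ref{cl:nested}}
Every update satisfies $\rank F\le2r$ and $FV_0=(W_2+X_2)X_1V_0$. Hence $[FV\,|\,FV_0]$ is feasible, and $2L^*\ge\opt_{r,r}(D,K)$. By~\eqref{eq:F2}, some minimizer of the nested problem has its columns in $\col\Delta Y\subseteq\col W_2$. Lemma~\ref{lem:realize} gives the reverse inequality. \qed

\subsection{Proof of Claim~\ref{cl:comm}}
Index $\R^d=\R^N\otimes\R^s$ by pairs $(i,x)$, where $1\le i\le N$ and $x$ lies on the projective line $\mathbb F_p\cup\{\infty\}$. We may assume that $p$ is odd. Define the five matrices as follows.
\begin{itemize}
\item $H_1,H_2,H_3$ fix $i$ and permute $x$ by the involutions $x\mapsto-x$, $x\mapsto1-x$ and $x\mapsto1/x$.
\item $H_4$ is diagonal with entry $\chi(x-i)$ at $(i,x)$. Here $\chi$ is the Legendre symbol, with $\chi(0)=\chi(\infty)=0$.
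\item $H_5=\mathsf A\otimes I_s$, where $\mathsf A$ is the adjacency matrix of $\mathcal G$.
\end{itemize}
All five are symmetric. The first four have norm one, and $\|H_5\|\le3$.

\myparagraph{Upper bound} For $z\in[0,1]^N$ let $P_z=\diag(z)\otimes I_s$. This matrix commutes with $H_1,\dots,H_4$, and
\begin{equation}\label{eq:cut}
\|[P_z,H_5]\|_F^2=2s\sum_{\{i,j\}\text{ an edge}}(z_i-z_j)^2\le2s\mc(\mathcal G).
\end{equation}
The inequality holds because a convex function on a cube attains its maximum at a vertex. The indicator of one side of a balanced maximum cut gives equality, and the corresponding $P_z$ is a projector of rank $d/2$. Thus $\min\Psi\le-2s\mc(\mathcal G)$.

\myparagraph{Rigidity} Let $P$ be any projector, and set $e=(\sum_{a\le4}\|[P,H_a]\|_F^2)^{1/2}$. We show that some $z\in[0,1]^N$ satisfies
\begin{equation}\label{eq:rigid}
\|P-P_z\|_F\le c_2(e+\sqrt N)
\end{equation}
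for an absolute constant $c_2$.

The group $\mathrm{SL}_2(\mathbb F_p)$ permutes the coordinates $x$, and so acts orthogonally on $d\times d$ matrices by conjugation. Its generators act as $x\mapsto x+1$ and $x\mapsto-1/x$. Each is a composition of two of our involutions. Since $\|H_aPH_a-P\|_F=\|[P,H_a]\|_F$ for $a\le3$, each generator moves $P$ by at most $2e$. By Lemma~\ref{lem:selberg}, the group average $\bar P$ satisfies $\|P-\bar P\|_F=O(e)$.

The action on the projective line is $2$-transitive. Hence every $s\times s$ block of $\bar P$ is a combination of $I_s$ and $J=\one\one^\top/s$, and we can write
\[
\bar P=Z\otimes(I_s-J)+Z'\otimes J .
\]
From $0\preceq\bar P\preceq I$ we get $0\preceq Z,Z'\preceq I$. It follows that $\|\bar P-Z\otimes I_s\|_F=\|Z'-Z\|_F\le\sqrt N$, and so
\[
\|P-Z\otimes I_s\|_F=O(e+\sqrt N).
\]

Set $z_i=Z_{ii}\in[0,1]$. Distinct indices $i,j$ are distinct modulo $p$, so $\sum_x\chi(x-i)\chi(x-j)=-1$. Therefore $\sum_x(\chi(x-i)-\chi(x-j))^2=2p\ge s$, and
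\[
\|Z\otimes I_s-P_z\|_F^2=s\sum_{i\ne j}Z_{ij}^2\le\|[Z\otimes I_s,H_4]\|_F^2\le\bigl(e+2\|P-Z\otimes I_s\|_F\bigr)^2 .
\]
This proves~\eqref{eq:rigid}.

\myparagraph{Lower bound} Both $[P,H_5]$ and $[P_z,H_5]$ have Frobenius norm at most $6\sqrt d$. Their difference has Frobenius norm at most $6\|P-P_z\|_F$. By~\eqref{eq:cut} and~\eqref{eq:rigid},
\[
\Psi(P)+2s\mc(\mathcal G)\ \ge\ \beta e^2-72c_2\sqrt d\,(e+\sqrt N)\ \ge\ -\Bigl(\frac{(36c_2)^2}{\beta}+\frac{72c_2}{\sqrt s}\Bigr)d .
\]
Since $s>N$, the right side is at least $-\gamma d$ when $\beta$ and $N_0$ are large in terms of $\gamma$. \qed

\subsection{Proof of Claim~\ref{cl:sim}}
Let $H_6=-(H_1+\dots+H_5)$ and $(w_1,\dots,w_6)=(\beta,\beta,\beta,\beta,-1,0)$. The indices $a,b$ range over $1,\dots,6$. For a projector $P$,
\begin{equation}\label{eq:psi}
\Psi(P)=2\sum_aw_a\bigl(\tr(PH_a^2)-\tr(PH_aPH_a)\bigr).
\end{equation}
The $6\times6$ matrix $\Phi_{ab}=1/((b+6)^2-a^2)$ is a Cauchy matrix and hence is invertible. Let $\phi_a=\sum_b\Phi_{ab}$, and define
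\[
S_a=16I+H_a,\qquad S'_b=c_3I+2\sum_a(\Phi^{-1})_{ba}w_aH_a .
\]
We take the integer $c_3=c_3(\beta)$ large enough that $S'_b\succeq I$. We also have $S_a\succeq I$, and
\[
\sum_aS_a=96I,\qquad\sum_b\Phi_{ab}S'_b=2w_aH_a+c_3\phi_aI .
\]
Using $P^2=P$ and~\eqref{eq:psi}, we obtain
\begin{equation}\label{eq:second}
\sum_{a,b}\Phi_{ab}\tr(PS_aPS'_b)=-\Psi(P)+\tr(PR),\qquad
R=\sum_a\bigl(2w_aH_a^2+32w_aH_a+c_3\phi_aS_a\bigr).
\end{equation}
The matrix $R$ is symmetric, does not depend on $P$, and has norm bounded in terms of $\beta$.

To cancel the term $\tr(PR)$, put $\tilde S_a=S_a+\theta R/6$. Let $D$ be $\sqrt\theta$ times the vertical stack of
\[
\tilde S_1^{1/2},\dots,\tilde S_6^{1/2},\ (S'_1)^{1/2},\dots,(S'_6)^{1/2}.
\]
For small $\theta$ we have $\tilde S_a\succeq I/2$ and $\|D\|^2=O(\theta)\le3$.

The quantity $\tail_{6d}([DP\,|\,K])$ is the sum of the $6d$ smallest eigenvalues of $K^2+E$, where $E=DPD^\top$. The $a$th diagonal block of $E$ has trace $\theta\tr(P\tilde S_a)$. Its $(a,b+6)$ block has squared Frobenius norm $\theta^2\tr(P\tilde S_aPS'_b)$. By Lemma~\ref{lem:pert}, the tail equals
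\[
91d+\theta\sum_a\tr(P\tilde S_a)-\theta^2\sum_{a,b}\Phi_{ab}\tr(P\tilde S_aPS'_b)+O(\theta^3d).
\]
Since $\tr P=d/2$, the second term is $48\theta d+\theta^2\tr(PR)$. By~\eqref{eq:second}, the third term, with its sign, is $\theta^2\Psi(P)-\theta^2\tr(PR)+O(\theta^3d)$. Adding them proves the claim. \qed

\subsection{Completion of the Proof}

\myparagraph{Closed form} We use Claim~\ref{cl:nested}. If $\dim\ker W_1\le r$, the constraint on $\hat K$ is vacuous, and the value is $\tail_{2r}(\Delta Y)$. Otherwise $q\le0$ implies $\rank W_1\le r$ or $\rank W_2\le2r$. In the first case $D$ has at most $r$ columns. In the second, all columns of $[D\,|\,K_{(r)}]$ lie in a space of dimension at most $2r$. In both cases $[D\,|\,K_{(r)}]$ is feasible and attains the lower bound $\tail_r(K)$.

\myparagraph{The gap} Take an instance $(\mathcal G,k)$ of Lemma~\ref{lem:maxcut}. Replace $\mathcal G$ by a fixed even number of disjoint copies, and scale $k$ accordingly. This preserves $\gamma$ and ensures $N\ge N_0$. Reversing a maximum cut on half of the copies gives a balanced maximum cut.

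Apply Claims~\ref{cl:comm} and~\ref{cl:sim}. Fix a rational constant $\theta\le1/48$ so small that the error in Claim~\ref{cl:sim} is at most $\gamma\theta^2d/4$. Put
\[
v_0=(91+48\theta)d-2sk\theta^2\in[90d,92d].
\]
By~\eqref{eq:F1},
\begin{align*}
\mc(\mathcal G)\ge k\quad&\Longrightarrow\quad\opt_{6d,\,d/2}(D,K)\le v_0+\tfrac14\gamma\theta^2d,\\
\mc(\mathcal G)\le k-\gamma N\quad&\Longrightarrow\quad\opt_{6d,\,d/2}(D,K)\ge v_0+\tfrac34\gamma\theta^2d .
\end{align*}
The ratio of these bounds exceeds $1+2\varepsilon_0$, where $\varepsilon_0=\gamma\theta^2/400$.

\myparagraph{Embedding} Take the member of the family with index $6d$, so that $q\ge6d$. Apply Lemma~\ref{lem:forms}(3) with $\omega=13$, $j_1=r-6d$ and $j_2=r-d/2$. The padded matrices $D',K'$ have $2r+11d/2$ rows, and they have $r+d/2$ and $r+6d$ columns respectively.

Since $q\ge6d$, there are orthonormal systems $U',V',V_0'$ of these three sizes in $\col W_2$, $\row W_1$ and $\ker W_1$ respectively. Set
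\[
\Delta Y=U'[D'\,|\,K'][V'\,|\,V_0']^\top .
\]
Assumption~\ref{asmp:range} holds. The value $\opt$ is unchanged by adding zero rows or columns. It is also unchanged by orthogonal changes of basis in the common codomain or in either domain. Claim~\ref{cl:nested} therefore gives $2L^*=\opt_{6d,\,d/2}(D,K)$. Since $I\preceq DD^\top+K^2\preceq147I$, the matrix $[D'\,|\,K']$ has full row rank and singular values in $[1,13]$.

\myparagraph{Rational inputs} The matrices whose square roots define $D$ have spectra in a fixed interval of positive numbers. Their square roots can be computed to any polynomial number of bits by a power series. Rational Gram--Schmidt, followed by approximate normalization, gives rational approximations of $U',V',V_0'$ that lie exactly in the required subspaces. Assumption~\ref{asmp:range} and the rank of $\Delta Y$ are thus preserved.

The number $\sqrt{2L^*}$ is the distance from $\Delta Y$ to a fixed set, so it is $1$-Lipschitz in $\Delta Y$. Polynomial precision therefore leaves a gap of $1+\varepsilon_0$ at a rational threshold $\tau=\Theta(d)$. After dividing $\Delta Y$ by $14$, its nonzero singular values lie in $[1/15,1]$. Any rescaling of $\Delta Y$ preserves the gap, because $\opt$ is homogeneous of degree two. \qed

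\section{Proof of Theorem~\ref{thm:wd}}\label{app:wd}

\subsection{Proof of Claim~\ref{cl:completion}}
Let $\Lambda=\diag(1,\dots,N)$ and $J=\one\one^\top/N$. For $w=(u,v,y,z)\in(\R^N)^4$, define linear maps $P_i,Q_i$ by
\[
\begin{array}{c|cccccc}
i&1&2&3&4&5&6\\\hline
P_iw&u&v&u+v&u+\Lambda v&u+z&(I-J)u\\
Q_iw&y&z&y+z&y+\Lambda z&y+v&Cy-u
\end{array}
\]
Split $x\in\R^{16N}$ into blocks $x_0\in\R^{6N}$, $x_1,\dots,x_6\in\R^N$ and $x_7=w$. Define $M$ by
\[
(Mx)_0=(x_1-P_1w,\dots,x_6-P_6w),\qquad(Mx)_i=-Q_iw\quad(1\le i\le6),\qquad(Mx)_7=0 .
\]
This matrix is strictly block upper triangular, with entries bounded by $N$.

\myparagraph{Part 1} Let $C\xi=\one$ with $\xi\in\{\pm1\}^N$, and let $\Xi=\diag(\xi)$. Take the diagonal blocks
\[
T_0=0,\qquad T_1=\dots=T_5=\Xi,\qquad T_6=C\Xi-I,\qquad T_7=0 .
\]
Then $\rank T\le6N$. We have $\Xi\Lambda=\Lambda\Xi$, $\Xi^2=I$ and $T_6J=0$. Consequently every $w=(u,v,\Xi u,\Xi v)$ satisfies $T_iP_iw=Q_iw$ for $1\le i\le6$. Taking $x_i=P_iw$ and any $x_0$ gives a subspace of $\ker(M+T)$ of dimension $2N+6N$. Hence $\rank(M+T)\le8N$.

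\myparagraph{Part 2} Put $\delta=\rho^{-c_1}$ and note that $\rho\ge N\ge3$. The exponents denoted by $O(1)$ below are absolute and independent of $c_1$, which we choose last.

The space $\mathcal K=\ker Z\cap\{x_0=0\}$ has dimension at least $2N$. Every $x\in\mathcal K$ satisfies $\|(M+T)x\|\le\delta\|x\|$. Block rows $0$ and $i$ give, for $1\le i\le6$,
\begin{equation}\label{eq:rel}
\|x_i-P_iw\|\le\delta\|x\|,\qquad\|T_iP_iw-Q_iw\|\le(1+\rho)\delta\|x\| .
\end{equation}
The relations for $i=1,2$ bound $y$ and $z$ in terms of $u,v$ and $\delta\|x\|$. Hence
\[
\|x\|\le\rho^{O(1)}\bigl(\|(u,v)\|+\delta\|x\|\bigr).
\]
For large $c_1$ this yields $\|x\|\le\rho^{O(1)}\|(u,v)\|$. The map $x\mapsto(u,v)$ is thus injective on $\mathcal K$. By dimension, it maps $\mathcal K$ onto $\R^{2N}$.

Write $\approx$ for equality up to an error of norm at most $\delta\rho^{O(1)}$. For each $(u,v)$ in the unit ball, take its preimage in $\mathcal K$. Substitute $y\approx T_1u$ and $z\approx T_2v$ in~\eqref{eq:rel}. Setting first $v=0$ and then $u=0$, the relations for $i=3,4,5$ give
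\[
T_3\approx T_1,\quad T_3\approx T_2;\qquad T_4\approx T_1,\quad T_4\Lambda\approx\Lambda T_2;\qquad T_5\approx T_1,\quad T_5T_2\approx I .
\]
The relation for $i=6$, at $u=\one/\sqrt N$ and $v=0$, gives $CT_1\one\approx\one$. In summary,
\[
T_1\Lambda\approx\Lambda T_1,\qquad T_1^2\approx I,\qquad CT_1\one\approx\one .
\]
The diagonal entries of $\Lambda$ differ by at least one, so the first relation makes $T_1$ approximately diagonal. The second then gives $T_1\approx\diag(\xi)$ for some $\xi\in\{\pm1\}^N$. The third gives $\|C\xi-\one\|\le\delta\rho^{O(1)}$, which is less than one for large $c_1$. Since $C\xi-\one$ is an integer vector, it vanishes. \qed

\subsection{Completion of the Proof}
Let $n=16N$ and $r=8N$, and set
\[
\tau=\lambda n^3,\qquad\rho=\Gamma(n)n^3,\qquad\epsilon=\rho^{-c_1-2},\qquad g=\epsilon^{-29}(\rho^2+\rho+\lambda).
\]
Let $\Sigma$ act as $\epsilon^i$ on block $i$, for $0\le i\le7$. Take $W_1=W_2=W=g\Sigma^2$ and $\Delta Y=g\Sigma M\Sigma$. All these numbers are rational and have polynomial length.

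Since $\rho\le\Gamma(n)^4$, the condition number is $\kappa=\epsilon^{-14}\le\Gamma(n)^{56(c_1+2)}$. Also,
\[
\|\Delta Y\|_*\le gn^3\le g^2\epsilon^{28}/2=\sigma_{\min}(W)^2/2 .
\]

\myparagraph{Satisfiable instances} Take $T$ from Claim~\ref{cl:completion}(1), and define
\[
X_1=\Sigma^{-1}(M+T)\Sigma,\qquad X_2=-T(I+X_1W^{-1})^{-1}.
\]
Block $(i,j)$ of $X_1$ is $\epsilon^{j-i}(M+T)_{ij}$, and it vanishes for $i>j$. Hence $\|X_1\|_F\le\|M+T\|_F\le n^2$. It follows that $\|X_1W^{-1}\|\le1/2$, so $X_2$ is well defined and $\|X_2\|_F\le2n^2$. Both matrices have rank at most $r$.

Since $T$ commutes with $\Sigma$, we have $WX_1=\Delta Y+TW$. We also have $X_2(W+X_1)=-TW$. The update is therefore exactly $\Delta Y$. The norm of the adapters is at most $3n^{5/2}\le n^3$, so balanced factorizations give $L_\lambda\le\tau$.

\myparagraph{Unsatisfiable instances} Suppose that some adapters have $L_\lambda\le\Gamma(n)\tau=\lambda\rho$. Then $\|X_i\|\le\rho$, and the residual $E=\Delta Y-F$ has $\|E\|\le\sqrt{2\lambda\rho}\le\lambda+\rho$. Multiply the identity
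\[
\Delta Y=WX_1+X_2W+X_2X_1+E
\]
by $\Sigma^{-1}$ on the left and on the right, and divide by $g$. This gives
\[
M=Z+\Sigma^{-1}X_2\Sigma+E',\qquad Z=\Sigma X_1\Sigma^{-1},\qquad\|E'\|\le\frac{\rho^2+\rho+\lambda}{g\,\epsilon^{14}}\le\epsilon .
\]
The matrix $Z$ has rank at most $8N$. Let $T$ be its block diagonal part. This equals the block diagonal part of $X_1$, so $\|T\|\le\rho$. We estimate the remaining blocks.
\begin{itemize}
\item For $i>j$, we have $M_{ij}=0$ and $\|Z_{ij}\|=\epsilon^{i-j}\|(X_1)_{ij}\|\le\epsilon\rho$.
\item For $i<j$, we have $\|Z_{ij}-M_{ij}\|\le\epsilon^{j-i}\|(X_2)_{ij}\|+\epsilon\le2\epsilon\rho$.
\end{itemize}
There are eight block rows and columns, so $\|Z-M-T\|\le16\epsilon\rho\le\rho^{-c_1}$. By Claim~\ref{cl:completion}(2), $C$ is satisfiable, a contradiction. \qed

\medskip
To make the width polynomially larger than $r$, enlarge block $0$ with coordinates on which $M$ has zero rows and columns. The space $\{x_0=0\}$ is unchanged, and the same proof applies.

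\section{Proof of Theorem~\ref{thm:spectral}}\label{app:spectral}
Write $K_{(r)}=KQ$ for a projector $Q$ of rank at most $r$. By Lemma~\ref{lem:forms}(2), $\hat F$ meets the hypotheses of Lemma~\ref{lem:realize} at rank $r'$, and
\[
\|\Delta Y-\hat F\|_F^2=\tail_r(K)+\tail_{2r'}([D\,|\,KQ]),\qquad\|\hat F\|\le\|\Delta Y\| .
\]
Relaxing the constraints in Claim~\ref{cl:nested} gives two lower bounds:
\[
2L^*\ge\tail_{2r}(\Delta Y),\qquad2L^*\ge\tail_r(K)+\tail_{2r}(D).
\]
If $r'=r$, then $\tail_{2r}([D\,|\,KQ])\le\tail_{2r}(\Delta Y)$, so $\|\Delta Y-\hat F\|_F^2\le4L^*$. If $2r'\ge3r$, then $[D_{(2r)}\,|\,KQ]$ has rank at most $2r'$. Hence $\tail_{2r'}([D\,|\,KQ])\le\tail_{2r}(D)$, and $\|\Delta Y-\hat F\|_F^2\le2L^*$. Lemma~\ref{lem:realize} gives the stated bounds at $t=0$, and GF does not increase the loss.

For the last statement, split the SVD as $\Delta Y=F_1+F_2$, with $\rank F_i\le r$ and $\|F_1\|_*+\|F_2\|_*=\|\Delta Y\|_*$. Use~\eqref{eq:adapters} with $\zeta=1$. Then $\|X_2\|\le\sigma/2$, and the adapters fit exactly with norm at most $2\|\Delta Y\|_*/\sigma\le\sigma$. Any exact fit of norm $\eta\le\sigma$ satisfies
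\[
\|\Delta Y\|_*\le\kappa\sigma\eta+\eta^2\le2\kappa\sigma\eta .
\]
Our fit therefore has norm at most $4\kappa\eta$. \qed

\section{Proof of the Corollaries}\label{app:cor}
We use the instances of Appendix~\ref{app:main} for weights with $q=r=6d$. They have $\tau=\Theta(r)$, and their nonzero singular values lie in $[1/15,1]$.

\subsection{Proof of Corollary~\ref{cor:gf}}
We first show that GF can be simulated in polynomial time. By the Cauchy--Schwarz inequality, the parameters move a distance of at most $\sqrt{t_*L(0)}$ by time $t_*$. The trajectory thus stays in a ball of polynomial radius. The vector field is a polynomial of degree seven. On the complex $1$-neighborhood of the ball, its norm and its Lipschitz constant are at most some $\ell=\mathrm{poly}(r)$.

A solution started within distance $1/2$ of the ball is analytic for complex times $|t|\le1/(2\ell)$, and it moves by at most $1/2$ there. By Cauchy's estimate, a Taylor step of order $j$ and length at most $1/(4\ell)$ has error at most $2^{-j}$. The Taylor coefficients can be computed recursively in polynomial time, and we round to accuracy $2^{-j}$ after each step. By Gr\"onwall's inequality, the total error is $O(2^{-j}(1+\ell t_*)e^{\ell t_*})$. A polynomial $j$ makes this exponentially small.

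Suppose the corollary fails. Then for all large $r$, on every instance with $L^*\le\tau$, GF reaches loss at most $(1+\varepsilon_0/2)\tau$ with probability greater than $1/r$. Simulate $r$ independent runs. Accept if one of the computed rational points has $L<(1+\varepsilon_0)\tau$. This test accepts with probability at least $1/2$ if $L^*\le\tau$, and it never accepts if $L^*\ge(1+\varepsilon_0)\tau$. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of Corollary~\ref{cor:extra}}
Let $0\le j\le r$. In~\eqref{eq:F1}, lowering $r_1$ by $j$ raises the tail by at most $j\|\Delta Y\|^2$. Enlarging the range of $P$ by $j$ dimensions, to a projector $P'$, raises the tail by at most $\|D(P'-P)\|_F^2\le j\|\Delta Y\|^2$. Thus the optimal loss at rank $r+j$ is at least $L^*-j$.

Since $\tau=\Theta(r)$, we can choose $\varepsilon_1\in(0,1)$ with $\varepsilon_1r\le\varepsilon_0\tau/2$. If $L^*\ge(1+\varepsilon_0)\tau$, all adapters of rank at most $(1+\varepsilon_1)r$ then have loss at least $(1+\varepsilon_0/2)\tau$. If $L^*\le\tau$, the adapters sought have loss at most $(1+\varepsilon_0/3)\tau$. Finding them distinguishes the two cases. \qed

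\subsection{Proof of Corollary~\ref{cor:deep}}
By telescoping, the product of the first $r$ adapted layers differs from $W_1$ in~\eqref{eq:std} by a matrix of rank at most $r$. The same holds for the last $r$ layers and $W_2$.

Conversely, consider $W_1+\sum_{l=1}^ru_lv_l^\top$. After an arbitrarily small perturbation of the vectors, every partial sum $G_l=W_1+\sum_{i\ge l}u_iv_i^\top$ has full row rank. Adapt layer $r$ to $G_r$, and adapt each layer $l<r$ to $I+G_{l+1}^+u_lv_l^\top$. Since $G_{l+1}(I+G_{l+1}^+u_lv_l^\top)=G_l$, these layers multiply to $G_1$. The same construction applies to the last $r$ layers. The deep problem therefore has the same infimum as Problem~\ref{eq:lora} for~\eqref{eq:std}. \qed

\subsection{Proof of Corollary~\ref{cor:cond}}
Let $W_1^0=\diag(I_{3r},0_{2r})$. The pair $(W_1^0,I_{5r})$ has slack $r$. Take its hard instances, rescaled so that $\|\Delta Y\|\le1/2$ and $\tau=\Theta(r)$, and let $L^0$ be their optimal loss. Choose a rational constant $\lambda>0$ with $2\lambda r\le\varepsilon_0\tau/3$. Put $\nu=\varepsilon_0\lambda/3$ and $W_1=W_1^0+\nu(I-W_1^0)$.

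Suppose $L^0\le\tau$. By~\eqref{eq:F2}, the nested problem has a minimizer of spectral norm at most $1/2$. Apply~\eqref{eq:adapters} to it, with $W_1^0$ and $\zeta=1$. This gives $\|X_2\|\le1/2$, $\|X_1\|\le1$ and $X_2W_1=X_2W_1^0$. Replacing $W_1^0$ by $W_1$ leaves the update unchanged, so
\[
L_\lambda^*\le\tau+2\lambda r\le(1+\varepsilon_0/3)\tau .
\]

Suppose instead that $L^0\ge(1+\varepsilon_0)\tau$. Consider any adapters with $L_\lambda\le2\tau$, so that $\|X_2\|_*\le2\tau/\lambda$. Let $\Pi$ and $P$ project onto the orthogonal complements of $\col((I+X_2)X_1)$ and $\row(X_2W_1^0)$ respectively. By Lemma~\ref{lem:forms}(1), the matrix
\[
\Delta Y-\Pi\,\Delta Y P=(I-\Pi)\Delta YP+\Delta Y(I-P)
\]
is feasible for the nested problem of $W_1^0$. Hence $\frac12\|\Pi\,\Delta YP\|_F^2\ge L^0$. Moreover, $\Pi FP=\nu\,\Pi X_2(I-W_1^0)P$. It follows that
\[
L\ge\tfrac12\|\Pi(\Delta Y-F)P\|_F^2\ge L^0-\nu\|\Delta Y\|\|X_2\|_*\ge(1+2\varepsilon_0/3)\tau .
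\]
Thus $L_\lambda^*\ge(1+2\varepsilon_0/3)\tau$, and we may take $\varepsilon_2=\varepsilon_0/5$. \qed

\end{document}
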